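# Removing the Horizon from One-Point Derivative-Free Online Optimization via Filters of Every Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual feedback improves one-point zeroth-order optimization (ZO) when the difference between consecutive objective functions is small. This difference is a linear filter of length two. In this work, we ask what longer filters can achieve and what their length must cost. For convex objectives bounded by $B$, we construct a one-point method whose regret is at most $\mathrm{poly}(d,\log T)\min_m\sqrt{W_{T,m}+B^2m}$. Here $W_{T,m}$ is the energy left in the objective sequence by the best unit-norm filter of length $m$. The method knows neither the filter, nor its length, nor this energy, and it needs no smoothness or Lipschitz condition. The dependence on both $W_{T,m}$ and $m$ is optimal. In particular, if the temporal spectrum of the objectives avoids some unknown band of width $\beta$, then the minimax regret is $B\sqrt{\min\{T,1/\beta\}}$ up to $\mathrm{poly}(d,\log T)$ factors, however fast the objectives vary.

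## 1 Introduction

In one-point online optimization, an agent selects a point $x_t$ at each time $t$, pays $f_t(x_t)$, and observes only this value. The estimator of Flaxman et al. (2005) uses the observed value directly, so its variance depends on the size of $f_t$. Zhang et al. (2020) subtract the preceding observation:

$$\text{(Residual feedback):}\quad \tilde g_t=\frac{u_t}{\delta}\big(f_t(x_t+\delta u_t)-f_{t-1}(x_{t-1}+\delta u_{t-1})\big).$$

The variance then depends on the size of $f_t-f_{t-1}$. For convex Lipschitz objectives, this improves the constant in a regret bound of order $T^{3/4}$.

These two estimators correspond to the filters $(1)$ and $(-1,1)$. Both filters leave much of a rapidly oscillating environment intact, although a longer filter may remove nearly all of it. A long filter, however, needs many observations before it produces one output, and the agent pays for all of them. It is therefore unclear whether an agent can compete with every filter, and at what price.

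**Contributions:** We show that one method competes with all unit-norm filters simultaneously, and that the price of length $m$ is of order $\sqrt m$. The filter only has to attenuate the objectives. It does not have to predict them. As a consequence, a spectral gap of width $\beta$ replaces the horizon $T$ by $1/\beta$ in the regret. We give matching lower bounds, which hold even for linear objectives with full information. To our knowledge, the upper bound with optimal dependence on the filter length is new in that setting as well. Our results concern regret only: the method uses a net of exponential size, and its dependence on $d$ is not optimized.

**Related work:** Differences of consecutive observations were used for finitely many actions by Cesa-Bianchi et al. (2013). Chen et al. (2022) relate residual feedback to the high-pass filter of extremum seeking. For arbitrary bounded convex objectives, Bubeck et al. (2017) obtain regret $\tilde{\mathcal O}(\mathrm{poly}(d)\sqrt T)$, and Bakhtiari et al. (2026) obtain $\tilde{\mathcal O}(d^{3/2}\sqrt T)$. The latter bound is better than ours in the worst case but does not adapt to the sequence.

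Optimistic methods adapt to a prediction error (Rakhlin & Sridharan, 2013). With one query per round, Yu et al. (2026) obtain gradient-variation bounds for linear objectives on boxes. The closest result is the squared path-length bound of M. Zhang (2026) for finitely many actions, which corresponds to the filter $(-1,1)$. From that work and Bubeck et al. (2019) we take the idea of biasing the queries so that negative regret pays for estimation variance. Sinusoidal probing comes from extremum seeking (Krstić & Wang, 2000). Other borrowed tools are credited where they are used.

## 2 Preliminaries and Filtered Variation

Let $\mathcal X\subset\mathbb R^d$ be a convex body and let $T\ge2$. At time $t$ the agent queries $x_t\in\mathcal X$ and observes $Y_t=f_t(x_t)$. Regret is charged at the queried points:

$$R_T:=\mathbb E\sum_{t=1}^Tf_t(x_t)-\inf_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

**Assumption 2.1 (Bounded convex objectives).** The functions $f_t:\mathcal X\to[-B,B]$ are convex and fixed in advance, and $B$ is known.

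Random objectives that are independent of the agent are covered by conditioning. We rescale so that $B=1$.

**Definition 2.2 (Filtered variation).** For $m\ge1$, let

$$W_{T,m}:=\min_{\phi\in\mathbb R^m,\ \|\phi\|_2=1}\ \sum_{t=1}^{T-m+1}\ \sup_{x\in\mathcal X}\Big(\sum_{k=0}^{m-1}\phi_kf_{t+k}(x)\Big)^2.$$

Padding filters with zeros shows that $W_{T,m}$ is nonincreasing in $m$. Also, $W_{T,1}\le T$.

Throughout, $C$ and $c$ denote positive absolute constants. Given $m\le2T$, we set

$$l=\lceil C_2\log(2dT)\rceil,\quad K=(d+1)^2,\quad n=70ml^2,\quad \Lambda=C_0\sqrt{nl},\quad \lambda=C_1K^2l^2\Lambda,$$

where $C_0,C_1,C_2$ are large constants chosen in this order. A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $2^{-l}$ times a fixed polynomial in $d,T,l$. The choice of $C_2$ makes every such quantity below smaller than $T^{-3}$. An event holds *typically* if it fails with negligible probability.

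A martingale in a Hilbert space that starts at zero and has $N$ increments of norm at most $b$ reaches norm $r$ with probability at most $2e^{-r^2/(2Nb^2)}$ (Pinelis, 1994). Hence:

$$\text{if } N\le2n \text{ and } b\le 30,\text{ the martingale typically stays within }\Lambda/10\text{ of zero.}\tag{1}$$

Let $(a_t)$ be the indicator of $\{1,\dots,n\}$ convolved $l^2$ times with the uniform distribution on $\{0,\dots,70m-1\}$. It is supported in $[1,2n]$ and satisfies $0\le a_t\le1$, $\sum_ta_t=n$ and $\sum_{j\in\mathbb Z}a_{t-jn}=1$. Frequency integrals and densities refer to the uniform probability measure on the circle.

The first lemma reduces the search for a filter to a search for a frequency.

**Lemma 2.3 (Quiet frequencies).** Suppose that $W_{T,m}\le m$. There is a probability measure $\nu^*$ with density at most $2m$ such that, for any integers $t_i\in[0,T-3n]$ spaced at least $3n$ apart,

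$$\sum_i\sup_{x\in\mathcal X}\int\Big|\sum_ta_te^{\mathrm i\omega t}f_{t_i+t}(x)\Big|^2d\nu^*(\omega)\le2n.$$

The second lemma provides bets that stay bounded even when the partial sums of a sequence greatly exceed $\Lambda$. This is what permits the rate $\sqrt m$. The product in it is the one used in the martingale central limit theorem of McLeish (1974).

**Lemma 2.4 (Bounded bets).** Let $y_1,\dots,y_{2n}\in[-2,2]$ be fixed, and put $y=\sum y_t$ and $V=\sum y_t^2$. Let $\tilde y_t\in[-12,12]$ be adapted, with conditional mean $y_t$. Define

$$b_t=\mathrm{Im}\prod_{r<t}(1+\mathrm i\tilde y_r/\Lambda).$$

Then $|b_t|\le2$, all partial sums of $\sum b_ty_t$ are typically at most $4\Lambda$ in absolute value, and

$$\Lambda\Big(1-\cos\frac y\Lambda\Big)-\frac V\Lambda\ \le\ \mathbb E\sum_tb_ty_t\ \le\ \frac{1.01\min\{y^2,4\Lambda^2\}-0.99V}{2\Lambda}.$$

The third lemma reduces convex optimization to the estimation of $K$ linear statistics. A *sampling law* is the law $P$ of a pair $(A,S)\in\mathcal X\times\mathbb R^K$ with $\mathbb ES=0$ and $\|S\|\le1$.

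**Lemma 2.5 (Linear minorants).** There is a finite set $\mathcal C\subset\mathcal X$ with the following property. For every $\eta>0$ there is a potential $\mathcal V:\mathbb R^{\mathcal C}\to\mathbb R$, and each $L\in\mathbb R^{\mathcal C}$ determines a sampling law $P$ and vectors $(\Theta_x)_{x\in\mathcal C}$ in $\mathbb R^K$, such that:

1. Every convex $f:\mathcal X\to[-1,1]$ and every $x\in\mathcal C$ satisfy
$$f(x)-\mathbb Ef(A)\ge\langle\Theta_x,\mathbb E[f(A)S]\rangle-\mathrm{negl}\cdot\|\Theta_x\|.$$
2. Let $h_x=\langle\Theta_x,G\rangle-\delta\|\Theta_x\|$ with $\delta\ge0$, and let $r=\|G\|+\delta$. If $\eta r\le c/(d^3l^2)$, then
$$\mathcal V(L+h)-\mathcal V(L)\le Cd^2l\,\delta+Cd^5l^3\eta r^2.$$
3. There is a distribution $\pi^*$ on $\mathcal C$, depending only on the objectives, such that $\sum_t\langle\pi^*,f_t\rangle\le\inf_x\sum_tf_t(x)+4$ and, for all $L$,
$$-\langle\pi^*,L\rangle\le\mathcal V(L)-\mathcal V(0)+Cl/\eta.$$

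These lemmas are proved in Appendices A–C.

## 3 ZO with Filtered Feedback

The method runs in epochs. An epoch receives a length $m$ and a sampling law $P$, and we number its rounds from $1$. Write

$$\bar f_t=\mathbb Ef_t(A),\qquad \sigma_t^2=\mathrm{Var}f_t(A),\qquad g_t=\mathbb E[f_t(A)S],\qquad G_t=\sum_{r\le t}g_r.$$

Note that $\|g_t\|\le\sigma_t$. A *fresh* query is an independent draw from $P$. A query with *tilt* $\theta$, where $\|\theta\|\le1$, is drawn from $(1+\langle\theta,S\rangle)P$. Its value has mean $\bar f_t+\langle\theta,g_t\rangle$ and variance at most $2\sigma_t^2$.

The epoch maintains an estimate $\tilde G_t$ of $G_t$. It first uses immediate one-point estimates, and later replaces them by filtered estimates when a test permits.

**Rounds.** Each round is independently an *estimation*, *test* or *task* round, with probability $1/3$ each. Estimation and test rounds use a fresh pair $(A_t,S_t)$. We set $\tilde g_t=3Y_tS_t$ in estimation rounds and $\tilde g_t=0$ otherwise.

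**Windows.** Block $j\ge0$ consists of the rounds $jn<t\le(j+1)n$. Window $j$ consists of blocks $j$ and $j+1$ and carries the weights $a^j_t=a_{t-jn}$. Each window independently draws:

- a frequency $\omega$ from the distribution $\nu_j$ defined below, and a uniform phase $\varphi$;
- a uniform standard basis vector $\mathbf e\in\mathbb R^K$, and a uniform $s\in[0,1]$;
- a point $A$ from $P$, and $h\in\{0,\frac12,1\}$ with probabilities $\frac14,\frac12,\frac14$.

We write $q_t=\cos(\omega t+\varphi)$.

**Roles.** Each index $j\ge-1$ also draws a uniform label, which is either *idle* or one of the five roles below. Window $j$ performs its role only if $j-1$ and $j+1$ are labeled idle. Thus performing windows are disjoint, and each role is performed with probability $\rho=6^{-3}$. In its task rounds, a performing window acts as follows.

- *Probe:* use the tilt $q_t\mathbf e$.
- *Follow:* use the tilt $-\tilde G_{t-1}/(\lambda N_t)$, where $N_t\in\{1,2\}$ is the number of windows containing $t$.
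- *Trend:* use the tilt $-\frac1{400}sa^j_tq_t^2b_t\mathbf e$. The bets $b_t$ are formed as in Lemma 2.4 from $\tilde y_t=sa_t^jq_t^2\langle\mathbf e,\tilde g_t\rangle$.
- *Revert:* query $A$ with probability $p_t=\frac12+\frac18a_t^jq_tb_t$, and make a fresh query otherwise. The bets are formed from $\tilde y_t=a_t^jq_t\tilde z_t$. Here $\tilde z_t$ equals $3Y_t/p_t$ in the first case, $-3Y_t/(1-p_t)$ in the second, and $0$ outside task rounds.
- *Listen:* query $A$ with probability $h$, and make a fresh query otherwise.

All other task rounds use fresh queries. Probing supplies the filtered estimates, and following earns a gain when $\tilde G_t$ becomes large. The two betting roles pay for the estimation error, and listening finds the frequency.

**Estimates.** Define

$$\tilde\Xi_j=3\sum_{t\text{ test}}a^j_tY_t\,(e^{\mathrm i\omega t},S_t,e^{2\mathrm i\omega t}S_t),\qquad \chi_j=\mathbf 1\{\|\tilde\Xi_j\|\le\Lambda\},$$

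$$\text{(Filtered feedback):}\quad \tilde Z_j=\frac{6K}{\rho}\,\mathbf 1\{j\text{ probes}\}\ \mathbf e\sum_ta_t^jq_tY_t,$$

$$H_j=\chi_j\Big(\tilde Z_j-\sum_ta_t^j\tilde g_t\Big),\qquad \tilde G_t=\sum_{r\le t}\tilde g_r+\sum_{j:\,(j+4)n\le t}H_j.$$

**Frequencies.** For every frequency $\omega$, let $Q_j(\omega)=|\sum_ta^j_te^{\mathrm i\omega t}Y_t|^2$. A listening window assigns the score

$$\Gamma_j(\omega)=\begin{cases}1.01\min\{Q_j(\omega),100\Lambda^2\},&h\ne\frac12,\\-\min\{Q_j(\omega),\Lambda^2\},&h=\frac12.\end{cases}$$

Other windows have $\Gamma_j=0$. We run three interleaved copies of the Prod update (Cesa-Bianchi et al., 2007). With $\gamma=10^{-5}\Lambda^{-2}$, let $M_j=1$ for $j<0$, let $M_j=M_{j-3}(1-\gamma\Gamma_j)$, and let $\nu_j$ have density proportional to $M_{j-3}$.

**Stopping.** The epoch ends at the first time $\tau$ at which one of the following occurs:

- $\|\tilde G_\tau\|\ge\lambda$, which we call a *success*;
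- $\tau=(j+4)n$ and $\int M_j<e^{-l}$, which we call an *alarm*;
- the horizon is reached.

Its output $G^{\rm out}$ is the projection of $\tilde G_\tau$ onto the ball of radius $2\lambda$.

**Lemma 3.1 (One epoch).** There is $\epsilon=C(K+l)\Lambda$, with $C$ independent of $C_1$, such that

$$\|\mathbb E[G^{\rm out}-G_\tau]\|\le\epsilon,\qquad \mathbb E\sum_{t\le\tau}(Y_t-\bar f_t)\le\epsilon-\frac{\rho\lambda}6\,\mathbb P(\text{success}).$$

Moreover, if $W_{T,m}\le m$, then an alarm has negligible probability.

The proof is given in Appendix D. The two inequalities hold for every objective sequence. Filtered variation is needed only to rule out alarms.

## 4 ZO with Filtered Feedback for Convex Online Optimization

The full method runs phases with $m=1,2,4,\dots$. A phase starts from $L=0$ and uses $\eta=c_0/(d^5l^3\lambda)$, where $c_0$ is a small constant. It repeatedly obtains $P$ and $(\Theta_x)$ from Lemma 2.5, runs one epoch, and updates

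$$L_x\leftarrow L_x+\langle\Theta_x,G^{\rm out}\rangle-2\epsilon\|\Theta_x\|.\tag{2}$$

The phase ends with its first unsuccessful epoch or at the horizon. No alarm can occur when $m\ge T$, so $m\le2T$ throughout.

**Theorem 4.1 (Regret for Convex $f_t$).** Under Assumption 2.1 with $B=1$, ZO with filtered feedback satisfies

$$R_T\le Cd^9\log^8(2dT)\ \min_{m\ge1}\sqrt{W_{T,m}+m}.$$

Conversely, for all $m\ge2$ and $W\ge0$, every algorithm has regret at least $c\sqrt{\min\{T,W+m\}}$ on some sequence of linear objectives on $[-1,1]$, bounded by one, with $W_{T,m}\le W$. This holds even with full information.

The proof is given in Appendix E. If $\sup_x|f_t(x)-f_{t-1}(x)|\le V_f$, the residual filter already gives $R_T=\tilde{\mathcal O}(d^9(V_f\sqrt T+B))$. In comparison, the Lipschitz bound of Zhang et al. (2020) remains of order $T^{3/4}$ when $V_f=0$. Their method is far cheaper, allows unbounded values, and measures variation only at queried points.

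**Remark 4.2.** The error of any linear predictor with fixed coefficients is the output of a filter with $\phi_{m-1}=1$, and hence with norm at least one. Theorem 4.1 therefore competes with all such predictors, including higher-order and seasonal differences.

Attenuation can also be much easier than prediction. Consider a stationary Gaussian sequence whose spectral density is $1/T$ on two symmetric arcs of length $1/\log T$, and $1$ elsewhere. By the Kolmogorov–Szegő formula, its one-step prediction variance is at least $e^{-1/\pi}$. Yet the filter of Appendix F has polylogarithmic length and leaves expected total energy $\mathcal O(1)$.

## 5 ZO with Filtered Feedback for Objectives with a Spectral Gap

**Assumption 5.1 (Spectral gap).** There is an open arc $I$ of length $\beta\le1/2$ such that, for each $x$, the sequence $f_t(x)$ extends to a real sequence on $\mathbb Z$ that is bounded by one and has no spectrum in $I$. That is, $\sum_tv_tf_t(x)=0$ whenever the Fourier transform of $v$ is smooth and supported in $I$.

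**Theorem 5.2 (Regret with a Spectral Gap).** Under Assumptions 2.1 and 5.1, the same method, without knowledge of $I$ or $\beta$, satisfies

$$R_T\le Cd^9\log^9(2dT)\sqrt{\min\{T,1/\beta\}}.$$

Conversely, for every such arc with $0\notin I$, every algorithm has regret at least $c\sqrt{\min\{T,1/\beta\}}$ on some linear objectives on $[-1,1]$ satisfying these assumptions. This holds even with full information and knowledge of $I$.

The proof is given in Appendix F. The lower bound also shows that the term $\sqrt m$ in Theorem 4.1 is not an artifact of the end effects in Definition 2.2.

## 6 Conclusion

We showed that one query per round suffices to compete with every linear filter of a convex objective sequence, at the optimal price $\sqrt m$ for length $m$. A single empty frequency band therefore removes the polynomial dependence of the regret on the horizon. The optimal dependence on $d$ and a polynomial-time implementation are left open.

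## References

- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- S. Bubeck, Y. Li, H. Luo, C.-Y. Wei. Improved path-length regret bounds for bandits. COLT, 2019.
- N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- X. Chen, Y. Tang, N. Li. Improve single-point zeroth-order optimization using high-pass and low-pass filters. ICML, 2022.
- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.
- O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. Proc. AMS, 2001.
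- M. Krstić, H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. Automatica, 2000.
- Y. T. Lee, A. Sidford. Solving linear programs with $\sqrt{\text{rank}}$ linear system solves. arXiv:1910.08033, 2019.
- D. L. McLeish. Dependent central limit theorems and invariance principles. Ann. Probab., 1974.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.
- H. Yu, Y.-H. Yan, P. Zhao. Improved dimension dependence for bandit convex optimization with gradient variations. arXiv:2602.04761, 2026.
- M. Zhang. Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996, 2026.
- Y. Zhang, Y. Zhou, K. Ji, M. M. Zavlanos. Boosting one-point derivative-free online optimization via residual feedback. arXiv:2010.07378, 2020.

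# Appendix

## A Proof of Lemma 2.3

Write $\hat v(\theta)=\sum_tv_te^{-\mathrm i\theta t}$, and let $\phi$ attain $W_{T,m}$. Following the device of Kovrijkine (2001), call $\omega$ *good* if $|\hat\phi(\omega)|\ge1/2$ and $|\hat\phi^{(k)}(\omega)|\le(3m)^k|\hat\phi(\omega)|$ for all $k\ge1$.

By Parseval's identity, $\int|\hat\phi^{(k)}|^2\le m^{2k}$. Hence the frequencies that are not good carry at most $\frac14+\sum_{k\ge1}9^{-k}=\frac38$ of the mass of $|\hat\phi|^2$. Let $\nu^*$ be the normalized restriction of $|\hat\phi|^2$ to the good set. Its density is at most $2|\hat\phi|^2\le2m$.

Fix a good $\omega$. Put $R(\theta)=1-\hat\phi(\theta)/\hat\phi(\omega)$ and $I_\omega=\{\theta:|\theta-\omega|\le1/(8m)\}$. On $I_\omega$, Taylor's series gives $|R|\le e^{3/8}-1\le1/2$. Outside $I_\omega$,

$$|R|\le3\sqrt m,\qquad |\hat a(\theta-\omega)|\le n(8\pi/70)^{l^2}\le ne^{-l^2}.$$

Define a sequence $v$, supported in $[1,3n-m+1]$, by

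$$\hat v(\theta)=\frac{\hat a(\theta-\omega)}{\hat\phi(\omega)}\sum_{k=0}^{l-1}R(\theta)^k.$$

Then $\hat v\hat\phi=\hat a(\cdot-\omega)(1-R^l)$, so $v*\phi$ differs negligibly from $(a_te^{\mathrm i\omega t})$. Moreover, $\hat v$ is negligible outside $I_\omega$, and $|\hat v|\le2|\hat a(\cdot-\omega)|/|\hat\phi(\omega)|$ on $I_\omega$.

Let $r_t=\sum_k\phi_kf_{t_i+t+k}(x)$ for $1\le t\le3n-m+1$, and let $r_t=0$ otherwise. Then $\sum_t(v*\phi)_tf_{t_i+t}(x)=\sum_tv_tr_t$. Since $\sum a_t^2\le n$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\Big|\sum_ta_te^{\mathrm i\omega t}f_{t_i+t}(x)\Big|^2\le\frac{8n}{|\hat\phi(\omega)|^2}\int_{I_\omega}|\hat r|^2+\mathrm{negl}.$$

The arc $I_\omega$ has measure $1/(8\pi m)$, so the $\nu^*$-average of the right side is at most $(n/m)\sum_tr_t^2+\mathrm{negl}$. The time ranges for different $i$ are disjoint. Taking suprema and summing gives at most $(n/m)W_{T,m}+\mathrm{negl}\le2n$. ∎

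## B Proof of Lemma 2.4

Let $\Pi_t=\prod_{r\le t}(1+\mathrm i\tilde y_r/\Lambda)$. Then $|\Pi_t|^2\le e^{288n/\Lambda^2}\le4$, and telescoping gives

$$\sum_{r\le t}b_r\tilde y_r=\Lambda(1-\mathrm{Re}\,\Pi_t).$$

Applying (1) to $\sum b_r(\tilde y_r-y_r)$ proves the bound on the partial sums.

Taking expectations gives $\mathbb E\sum b_ty_t=\Lambda(1-\varrho\cos\vartheta)$, where $\varrho=\prod_t(1+y_t^2/\Lambda^2)^{1/2}$ and $\vartheta=\sum_t\arctan(y_t/\Lambda)$. We have

$$\varrho-1=\frac V{2\Lambda^2}\big(1+\mathcal O(n/\Lambda^2)\big),\qquad|\vartheta-y/\Lambda|\le V/\Lambda^3.$$

Write $1-\varrho\cos\vartheta=\varrho(1-\cos\vartheta)-(\varrho-1)$. Both inequalities follow for large $C_0$, because the cosine is $1$-Lipschitz and $0\le1-\cos x\le\frac12\min\{x^2,4\}$. ∎

## C Proof of Lemma 2.5

By John's theorem, we may assume that $\mathbb B\subset\mathcal X\subset d\mathbb B$, where $\mathbb B$ is the unit ball. Let $\mathcal C_0$ consist of the origin and the standard basis vectors. Let $\mathcal C$ be the union of $\mathcal C_0$ and a $(1/T)$-net of $\mathcal X$ of size at most $(3dT)^d$. Put $\bar d=d+1$, $k=\bar dl$ and $\tilde x=(1,x)$. Then $|\mathcal C|2^{-k}\le1/(2\bar d)$.

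**The potential.** We use a smoothed John ellipsoid, in the spirit of the Lewis weight barrier of Lee & Sidford (2019). For $u\in(0,\infty)^{\mathcal C}$, define

$$\Phi(u)=\min_{Q\succ0,\ \det Q=1}\frac1k\log\sum_x\frac{\|\tilde x\|_Q^k}{u_x^k}+\frac1k\log\sum_xu_x^{-k},$$

$$\mathcal V(L)=\min_{z>-\min_xL_x}\Big\{z+\frac{\Phi(z\mathbf 1+L)}\eta\Big\}.$$

Hadamard's inequality gives $\prod_{x\in\mathcal C_0}\|\tilde x\|_Q\ge1$. Hence, with $\bar u$ the average of $u$ over $\mathcal C_0$,

$$\Phi(u)\ge-\log\bar u-\log\min_xu_x\ge-2\log\bar u.\tag{3}$$

This bound and the fact that the $\tilde x$ span $\mathbb R^{\bar d}$ show that the minima are attained.

Fix minimizers $z,Q$ and put $u=z\mathbf 1+L$. Rescale $Q$ so that the weights $\kappa_x=(\|\tilde x\|_Q/u_x)^k$ sum to one, and let $\kappa'_x\propto u_x^{-k}$ also sum to one. Set $\pi_x=(\kappa_x+\kappa'_x)/(\eta u_x)$. The optimality conditions are

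$$\sum_x\pi_x=1,\qquad\sum_x\kappa_x\frac{\tilde x\tilde x^\top}{\|\tilde x\|_Q^2}=\frac{Q^{-1}}{\bar d}.$$

Clearly $\sum\pi_xu_x=2/\eta$. The power mean inequality gives $\eta\ge\sum\kappa'_x/u_x\ge|\mathcal C|^{-1/k}/\min_xu_x$. Therefore $\eta u_x\ge1/2$ for all $x$.

Let $\Sigma=\eta\sum_x\pi_x\tilde x\tilde x^\top/u_x$. The points with $\|\tilde x\|_Q<u_x/2$ have total $\kappa$-weight at most $1/(2\bar d)$, so they contribute at most $Q^{-1}/(2\bar d)$ to the second condition. The remaining points contribute at most $4\Sigma$. Thus $\Sigma^{-1}\preceq8\bar dQ$, and since $\kappa_x\le1$,

$$\|\tilde x\|_{\Sigma^{-1}}\le\sqrt{8\bar d}\,u_x.\tag{4}$$

**The sampling law.** Let $\mu=\sum\pi_xx$. Give the point $\mu+y$ coordinates $\xi\in\mathbb R^d$, linear in $y$, such that $\|\xi\|=\eta\sqrt{8\bar d}\,\|(0,y)\|_{\Sigma^{-1}}$. Let $v_x$ be the coordinates of $x$, and define $\alpha_x$ by

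$$w_x(\xi):=1+\frac\eta{u_x}\tilde x^\top\Sigma^{-1}(0,y)=1+\langle\alpha_x,\xi\rangle.$$

By (4), $\|\alpha_x\|\le1$ and $\|v_x\|\le8\bar d(\eta u_x+2)\le40\bar d\eta u_x$.

The definition of $\Sigma$ gives $\sum_x\pi_xw_x(\xi)\tilde x=(1,\mu+y)$. For $\|\xi\|\le1$ the weights $w_x(\xi)$ are nonnegative, so $\mu+y\in\mathcal X$. In the new coordinates, the same identity reads

$$\sum_x\pi_x(1,\alpha_x)(1,v_x)^\top=I.\tag{5}$$

Draw $\xi$ with density $p\propto(1-\|\xi\|^2)_+^k$, and let $A$ be the corresponding point. View $f$ as a function of $\xi$. By convexity, $f(v_x)\ge f(\xi)+\langle\nabla f(\xi),v_x-\xi\rangle$ almost everywhere. We multiply by the probability density $w_xp$ and integrate by parts. The boundary term vanishes, and we obtain $f(v_x)-\mathbb Ef(\xi)\ge\mathbb E[f(\xi)s_x(\xi)]$, where

$$\begin{aligned}s_x&=w_x-1-p^{-1}\mathrm{div}\big(p\,w_x(v_x-\xi)\big)\\&=\langle\alpha_x,2\xi-v_x\rangle+w_x\Big(d+\frac{2k\langle\xi,v_x-\xi\rangle}{1-\|\xi\|^2}\Big).\end{aligned}$$

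This has the form $(1,\alpha_x)^\top\mathsf S(\xi)(1,v_x)$, for a $\bar d\times\bar d$ matrix $\mathsf S(\xi)$ that does not depend on $x$. The first expression has mean zero for all $\alpha_x,v_x$, so $\mathbb E\mathsf S=0$. The second shows that $\mathrm{tr}\,\mathsf S=0$ and $\|\mathsf S\|_F\le Ck/(1-\|\xi\|^2)$.

Let $\mathsf S'=\mathsf S\,\mathbf 1\{\|\xi\|^2\le3/4\}$. Bounding the normalizing constant of $p$ from below on the ball of radius $1/2$ gives $\mathbb E\|\mathsf S-\mathsf S'\|_F\le Ck2^d3^{-k}$, which is negligible. For a large constant $C'$, set

$$S=\frac{\mathsf S'-\mathbb E\mathsf S'}{C'k},\qquad\Theta_x=C'k\big((1,\alpha_x)(1,v_x)^\top-I\big).$$

Identifying matrices with $\mathbb R^K$, this is a sampling law and satisfies claim 1. Moreover, $\|\Theta_x\|\le Cd^2l\,\eta u_x$, and $\sum\pi_x\Theta_x=0$ by (5).

**Claim 2.** The hypothesis gives $|h_x|/u_x\le Cd^2l\eta r\le1/(2k)$. Keep $z$ and $Q$ fixed. Using $(1+y)^{-k}\le1-ky+Ck^2y^2$ for $|y|\le1/(2k)$, together with $\log(1+y)\le y$, we get

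$$\mathcal V(L+h)-\mathcal V(L)\le-\sum_x\pi_xh_x+\frac{Ck}\eta\max_x\frac{h_x^2}{u_x^2}\le Cd^2l\,\delta+Cd^5l^3\eta r^2.$$

**Claim 3.** For every $x\in\mathcal X$, the net contains a point $(1-1/T)x+y/T$ with $y\in\mathbb B$. By convexity, the best point $x^*\in\mathcal C$ has total loss within $2$ of the infimum. Let $\pi^*$ place mass $1-1/T$ on $x^*$ and spread the rest uniformly over $\mathcal C_0$. This costs at most $2$ more. By (3),

$$\mathcal V(L)+\langle\pi^*,L\rangle=\langle\pi^*,u\rangle+\frac{\Phi(u)}\eta\ge\frac{\bar u}T-\frac2\eta\log\bar u\ge-\frac2\eta\log\frac{2T}\eta.$$

Choosing $z=1/\eta$ and $Q=I$ gives $\mathcal V(0)\le(1+\log(8d)+2\log\eta)/\eta$. Subtracting proves the claim. ∎

## D Proof of Lemma 3.1

For the analysis, continue the routine beyond $\tau$ with the follow tilt set to zero, and put $f_t=0$ beyond the horizon. All variables below are polynomially bounded, so atypical events contribute negligibly to expectations.

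Let $J$ be the block containing $\tau$. Generate the routine from independent seeds, one for each window and one for each round. Let $\mathcal G_j$ be generated by the window seeds of index at most $j-2$ and the round seeds of blocks before $j$. The delays in the routine give three facts.

- **(I1)** The distribution $\nu_j$ and the event $\{j\le J\}$ are $\mathcal G_j$-measurable.
- **(I2)** The variables $H_j$ and $\Gamma_j$, and the bets of window $j$, are $\mathcal G_{j+3}$-measurable. They depend on $\mathcal G_j$ only through $\nu_j$.
- **(I3)** For $t$ in window $j$, both $\tilde G_{t-1}$ and $\{t\le\tau\}$ are determined by $\mathcal G_j$ and the estimates $\tilde g_r$ with $r<t$. They are thus independent of the window seeds $j-1,j,j+1$.

Within window $j$, write $z_t=f_t(A)-\bar f_t$, and define

$$F=\sum a^j_te^{\mathrm i\omega t}\bar f_t,\qquad Z=\sum a_t^jg_t,\qquad Z'=\sum a_t^je^{2\mathrm i\omega t}g_t,$$

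$$\zeta=\sum a_t^je^{\mathrm i\omega t}z_t,\qquad U^A=\sum(a_t^jz_t)^2,\qquad U_j=\mathbb E_AU^A=\sum(a^j_t\sigma_t)^2.$$

Let $\mathrm{cl}(x)=\min\{x,9\Lambda^2\}$. Averaging over $\omega\sim\nu_j$ and $A$, put

$$\Omega_j=\mathbb E\,\mathrm{cl}(|F|^2),\qquad\Psi_j=\mathbb E\,\mathrm{cl}(|\zeta|^2),\qquad\Upsilon_j=\mathbb E\,\mathrm{cl}(\|Z\|^2+\|Z'\|^2).$$

Finally, let $\mathcal A_j=U_j+\Omega_j+\Upsilon_j/K$. We will show that estimation error costs $\mathcal O(K^2\mathcal A_j/\lambda)$ per window, while the bets earn order $\mathcal A_j/\Lambda$.

**Step 1: second moment of the filtered feedback.** Condition on $\mathcal G_j$, on $\omega$, and on the set of test rounds and their samples. This determines $\chi_j$. Every other round is an estimation or task round with probability $1/2$ each. Since $\mathbb E_\varphi q_t=0$ and $\mathbb E_\varphi q_t^2=1/2$, both $\tilde Z_j$ and $\sum a^j_t\tilde g_t$ have conditional mean $\frac32\sum_{t\text{ not test}}a_t^jg_t$. Hence

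$$\mathbb E[H_j\mid\mathcal G_j]=0.\tag{6}$$

By (1), $\tilde\Xi_j$ is typically within $\Lambda/10$ of $\Xi=(F,Z,Z')$. In a probing window with given $\omega,\varphi,\mathbf e$, the sum $\sum a_t^jq_tY_t$ has independent terms, variance at most $2U_j$, and mean

$$\mathrm{Re}(e^{\mathrm i\varphi}F)+\tfrac16\langle\mathbf e,Z+\mathrm{Re}(e^{2\mathrm i\varphi}Z')\rangle.\tag{7}$$

Typically $\chi_j=1$ forces $\|\Xi\|\le2\Lambda$. Thus, by (1), typically $\|H_j\|\le CK\Lambda$.

The final error of window $j$ is

$$D_j:=\sum a^j_t(\tilde g_t-g_t)+H_j=\chi_j(\tilde Z_j-Z)+(1-\chi_j)\sum a_t^j(\tilde g_t-g_t).$$

The first term on the right typically vanishes if $\|\Xi\|>2\Lambda$. Otherwise, (7) bounds its second moment by $CK^2(U_j+|F|^2)+CK(\|Z\|^2+\|Z'\|^2)$. The second term typically vanishes if $\|\Xi\|\le\Lambda/2$. Otherwise, its second moment is at most $9n\le C\,\mathrm{cl}(\|\Xi\|^2)$. Therefore

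$$\mathbb E[D_j\mid\mathcal G_j]=0,\qquad\mathbb E[\|D_j\|^2\mid\mathcal G_j]\le CK^2\mathcal A_j+\mathrm{negl}.\tag{8}$$

**Step 2: the error at the stopping time.** Let $\Delta_t=\tilde G_t-G_t$. Typically $\Delta_t$ changes by $\mathcal O(K\Lambda)$ over any $5n$ consecutive rounds, and $\|\tilde G_t\|\le\lambda+\mathcal O(K\Lambda)$ for $t\le\tau$. In particular, typically $G^{\rm out}=\tilde G_\tau$.

By optional stopping, (I1) and (6), the vector $\sum_{t\le\tau}(\tilde g_t-g_t)+\sum_{j\le J}H_j$ has mean zero. It differs from $\Delta_\tau$ by at most four corrections that have not yet been applied. This proves the first inequality of the lemma.

Next, $\sum_{j\le J}a_t^j$ equals $\mathbf 1\{t\le\tau\}$ outside blocks $0$, $J$ and $J+1$. So typically $\|\Delta_\tau-\sum_{j\le J}D_j\|\le CK\Lambda$. By (I1), (I2) and (8), the terms $D_j\mathbf 1\{j\le J\}$ are orthogonal within each residue class modulo $3$. Hence

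$$\mathbb E\|\Delta_\tau\|^2\le CK^2\Lambda^2+CK^2\,\mathbb E\sum_{j\le J}\mathcal A_j.\tag{9}$$

**Step 3: the gain from following.** By (I3), following windows contribute $-\frac\rho{3\lambda}\mathbb E\sum_{t\le\tau}\langle\tilde G_{t-1},g_t\rangle$ to $\mathbb E\sum_{t\le\tau}(Y_t-\bar f_t)$. Summation by parts gives

$$\sum_{t\le\tau}\langle\tilde G_{t-1},g_t\rangle=\frac{\|\tilde G_\tau\|^2-\|\Delta_\tau\|^2-\sum_{t\le\tau}\|g_t\|^2}2-\sum_{t\le\tau}\langle G_t,\Delta_t-\Delta_{t-1}\rangle.$$

Here $\sum_{t\le\tau}\|g_t\|^2\le n+2\sum_{j\le J}U_j$. In the last sum, $G_t$ is deterministic, so the increments $\tilde g_t-g_t$ contribute mean zero.

To handle the corrections, define the deterministic vector

$$G_j^\circ=G_{jn}+\mathrm{proj}_{3\lambda}(G_{(j+4)n}-G_{jn}),$$

where $\mathrm{proj}_{3\lambda}$ projects onto the ball of radius $3\lambda$. By (6), $\sum_{j\le J}\langle G_j^\circ,H_j\rangle$ has mean zero. By Step 2, typically $G_j^\circ=G_{(j+4)n}$ whenever $(j+4)n\le\tau$. For the at most four other indices $j\le J$, typically $\|G_j^\circ\|\le5\lambda+\|\Delta_\tau\|$.

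The last sum therefore has expectation at most $CK\Lambda(\lambda+\mathbb E\|\Delta_\tau\|)$. Using (9) and $K\Lambda\le\lambda$, the contribution of following is at most

$$-\frac{\rho\lambda}6\mathbb P(\text{success})+CK\Lambda+\frac{CK^2}\lambda\mathbb E\sum_{j\le J}\mathcal A_j.\tag{10}$$

**Step 4: the scores.** Fix a frequency and consider a listening window with given $A$ and $h$. The sum $\sum a_t^je^{\mathrm i\omega t}Y_t$ has independent terms and mean $\mu_h=F+h\zeta/3$. Its second moment is

$$E_h=|\mu_h|^2+\Big(1-\frac h3\Big)U_j+\Big(\frac h3-\frac{h^2}9\Big)U^A.$$

Without the caps, the score would have the following mean given $A$:

$$\frac{1.01}4(E_0+E_1)-\frac12E_{1/2}=\frac{|\zeta|^2-U^A}{72}+\frac{E_0+E_1}{400}.\tag{11}$$

For a lower bound, note that the cap for $h=1/2$ only increases the score. If $|\mu_0|,|\mu_1|\le5\Lambda$, the other cap is typically inactive by (1). Otherwise, (1) shows that the mean score exceeds $5\Lambda^2$. In both cases the mean score is at least

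$$\frac{\mathrm{cl}(|\zeta|^2)-U^A}{72}+\frac{\mathrm{cl}(|F|^2)+U_j}{400}-\mathrm{negl}.$$

Set $\bar\Gamma_j=\rho^{-1}\mathbb E[\int\Gamma_j\,d\nu_j\mid\mathcal G_j]$. Averaging and rearranging gives

$$\Psi_j\le72\bar\Gamma_j+0.82\,U_j-0.18\,\Omega_j+\mathrm{negl}.\tag{12}$$

The update satisfies $\int M_j=(1-\gamma\int\Gamma_j\,d\nu_j)\int M_{j-3}$. Also, $\int M_j\ge e^{-l}$ for $j\le J-4$, since no earlier alarm occurred. As $|\Gamma_j|\le101\Lambda^2$, it follows that $\sum_{j\le J}\int\Gamma_j\,d\nu_j\le3l/\gamma+404\Lambda^2$. By (I1),

$$\mathbb E\sum_{j\le J}\bar\Gamma_j\le Cl\Lambda^2.\tag{13}$$

**Step 5: the gain from betting.** Condition on all window seeds and the earlier rounds. For the remaining roles, the mean of $Y_t-\bar f_t$ is as follows.

| Role | Conditional mean |
|---|---|
| Probe | $\frac13q_t\langle\mathbf e,g_t\rangle$ |
| Listen | $\frac h3z_t$ |
| Revert | $\frac16z_t+\frac1{24}b_ty_t$, with $y_t=a^j_tq_tz_t$ |
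| Trend | $-\frac1{1200}b_ty_t$, with $y_t=sa_t^jq_t^2\langle\mathbf e,g_t\rangle$ |

By (I3), the terms without $b_t$ have mean zero even after multiplication by $\mathbf 1\{t\le\tau\}$. For the terms with $b_t$, we complete the at most two unfinished windows. By Lemma 2.4, this changes the expectation by $\mathcal O(\Lambda)$. By (I1), it then suffices to bound each full window given $\mathcal G_j$.

For reverting, $\mathbb E_\varphi V=U^A/2$ and $\mathbb E_\varphi\min\{y^2,4\Lambda^2\}\le\mathrm{cl}(|\zeta|^2)/2$. Lemma 2.4 and (12) bound the contribution by

$$\frac\rho{96\Lambda}(1.01\Psi_j-0.99U_j)\le\frac\rho\Lambda\Big(0.7575\,\bar\Gamma_j-\frac{U_j+\Omega_j}{600}\Big)+\mathrm{negl}.$$

For trending, $V\le U_j$ and $y=\frac s2\langle\mathbf e,Z+\mathrm{Re}(e^{2\mathrm i\varphi}Z')\rangle$. With probability at least $1/3$ over $\varphi$,

$$|y|\ge\tfrac s4\big(|\langle\mathbf e,Z\rangle|+|\langle\mathbf e,Z'\rangle|\big).$$

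Moreover, $\mathbb E_s(1-\cos sx)\ge c\min\{x^2,1\}$, and $\mathrm{cl}$ is subadditive. Averaging over $\mathbf e$, Lemma 2.4 bounds the contribution by $\frac\rho{1200\Lambda}(U_j-c\Upsilon_j/K)$.

Summing both bounds and using (13), the roles in the table contribute at most

$$Cl\Lambda-\frac c\Lambda\mathbb E\sum_{j\le J}\mathcal A_j.$$

Since $\lambda\ge C_1K^2\Lambda$, the negative term absorbs the last term of (10). This proves the second inequality of the lemma.

**Step 6: alarms.** Let

$$\mathcal E_j(\omega)=\mathbb E_A\Big|\sum a^j_te^{\mathrm i\omega t}f_t(A)\Big|^2=|F|^2+\mathbb E_A|\zeta|^2.$$

For an upper bound on the score, note that the cap for $h\ne1/2$ only decreases it. The cap for $h=1/2$ is typically inactive if $|\mu_{1/2}|\le\Lambda/2$. Otherwise it raises the mean by at most $E_{1/2}\le2|\mu_{1/2}|^2$. Since $\mathbb E_AE_h\le\mathcal E_j+U_j$, formula (11) gives

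$$\mathbb E\Gamma_j\le\rho\big(C\mathcal E_j-U_j/120\big)+\mathrm{negl},\qquad\mathbb E\Gamma_j^2\le202\rho\Lambda^2(\mathcal E_j+U_j).$$

We have $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$, and $404\gamma\Lambda^2<1/120$. Hence

$$\mathbb E(1-\gamma\Gamma_j(\omega))^{-1}\le1+C\gamma\,\mathcal E_j(\omega)+\mathrm{negl}.$$

Now suppose that $W_{T,m}\le m$, and take $\nu^*$ from Lemma 2.3. Fix $j$ such that round $(j+4)n$ lies within the horizon. The density bound and two applications of Jensen's inequality give

$$\Big(\int M_j\Big)^{-1}\le2m\exp\Big(-\int\log M_j\,d\nu^*\Big)\le2m\prod_{\substack{0\le i\le j\\ i\equiv j\ (\mathrm{mod}\ 3)}}\int(1-\gamma\Gamma_i)^{-1}d\nu^*.$$

The scores do not use $\nu_i$, and these factors depend on disjoint sets of seeds. They are therefore independent. By Lemma 2.3, the right side has expectation at most $2m\,e^{C\gamma n+\mathrm{negl}}\le Cm$. Markov's inequality gives $\mathbb P(\int M_j<e^{-l})\le Cme^{-l}$, and a union bound over $j$ finishes the proof. ∎

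## E Proof of Theorem 4.1

Condition on the start of a phase with length $m$. Let $N\le T$ be its number of epochs, and let $L$ be its final state. By Lemma 2.5(1) and Lemma 3.1, the increment (2) of $L_x$ has conditional mean at most that of $\sum_t(f_t(x)-\bar f_t)$ over the epoch. Summing over the phase and applying Lemma 2.5(3), and then Lemma 2.5(2) with $r\le3\lambda$, we get

$$\mathbb E\sum_t\big(\bar f_t-\langle\pi^*,f_t\rangle\big)\le-\mathbb E\langle\pi^*,L\rangle\le\frac{Cl}\eta+\big(Cd^2l\epsilon+Cc_0\lambda\big)\mathbb EN.$$

At most one epoch of the phase is unsuccessful, so Lemma 3.1 gives

$$\mathbb E\sum_t(Y_t-\bar f_t)\le\epsilon\,\mathbb EN-\frac{\rho\lambda}6(\mathbb EN-1).$$

For small $c_0$ and large $C_1$, we have $\epsilon+Cd^2l\epsilon+Cc_0\lambda\le\rho\lambda/6$. Adding the two displays therefore eliminates $\mathbb EN$. The regret of the phase against $\pi^*$ is at most

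$$Cl/\eta+\lambda\le Cd^9l^{15/2}\sqrt m.$$

Let $m^*$ be the smallest power of two with $W_{T,m^*}\le m^*$. By monotonicity, $m^*\le2\min_m(W_{T,m}+m)$. By Lemma 3.1 and a union bound over epochs, a later phase starts with negligible probability, and all later phases together cost at most $2T$. Summing the geometric series over $m\le m^*$ and adding the constant $4$ from Lemma 2.5(3) proves the upper bound.

For the lower bound, let $M=\min\{T,\lfloor W\rfloor+m-1\}$. Take $f_t(x)=\varepsilon_tx$ with independent uniform signs for $t\le M$, and $f_t=0$ afterwards. The filter $(0,\dots,0,1)$ shows that $W_{T,m}\le W$. Every algorithm has expected loss zero, so its expected regret is $\mathbb E|\sum_{t\le M}\varepsilon_t|\ge c\sqrt M$. ∎

## F Proof of Theorem 5.2

**Upper bound.** If $\beta<1/T$, apply Theorem 4.1 with $m=1$. Otherwise, let $b=\lceil4e\pi/\beta\rceil$ and $m=lb$. Let $\kappa$ be the $l$-fold convolution of the uniform distribution on $\{0,\dots,b-1\}$. Put $\psi_k=\kappa_ke^{\mathrm i\omega_0k}$, where $\omega_0$ is the center of $I$.

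Outside the middle half of $I$, we have $|\hat\psi|\le e^{-l}$ and $|\hat\psi'|\le me^{1-l}$. Let $\chi$ be a smooth cutoff supported in $I$, equal to one on its middle half, with $|\chi'|\le C/\beta$.

The sequence with transform $\chi\hat\psi$, and each of its shifts, annihilates the objectives. The function $(1-\chi)\hat\psi$ and its derivative are negligible. By Parseval's identity and the Cauchy–Schwarz inequality, its Fourier coefficients have negligible $\ell_1$ norm. Thus $|\sum_k\psi_kf_{t+k}(x)|$ is negligible, uniformly in $t$ and $x$.

Since $\|\psi\|_2^2\ge1/m$, the real or the imaginary part of $\psi$ has squared norm at least $1/(2m)$. Normalizing that part shows that $W_{T,m}\le1$. As $m=\mathcal O(l/\beta)$, Theorem 4.1 gives the bound.

**Lower bound.** Let $M=\min\{T,\lfloor\pi/(4\beta)\rfloor\}$. Let $p$ be the real sequence whose Fourier transform is the indicator of $I\cup(-I)$. Then $|p_t|\le\beta/\pi$. Hence every $v$ supported in $\{1,\dots,M\}$ satisfies $\|p*v\|_\infty\le\|v\|_\infty/4$.

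Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_M$, and let $s\in\{\pm1\}$ be the sign of their sum, with ties broken arbitrarily. By a Neumann series, there is a real $v$ supported in $\{1,\dots,M\}$ with

$$(v-p*v)_t=(\varepsilon_t-s)/4\quad(1\le t\le M),\qquad\|v\|_\infty\le2/3.$$

Set $z_t=s/4+(v-p*v)_t$ and $f_t(x)=z_tx$. Since $0\notin I$, the sequence $z$ has no spectrum in $I$. It equals $\varepsilon_t/4$ for $1\le t\le M$. At all other times it lies within $1/6$ of $s/4$, so it has sign $s$ and is bounded by one.

Compare with the fixed point $-s$. In the first $M$ rounds the agent has seen only past signs, so its expected regret there is $\frac14\mathbb E|\sum\varepsilon_t|\ge c\sqrt M$. In every later round, $-s$ minimizes $f_t$, so none of this regret can be recovered. ∎
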